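# The Recursion Does the Smoothing: Bandwidth-Free Root-$T$ Inference for Densities and State-Conditional Impulse Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregression driven by resampled residuals has a purely atomic transition law. It is therefore used to estimate expectations, while densities and responses conditional on a continuous state variable are estimated with kernels. We show that the kernel is unnecessary. For smooth, contracting, invertible nonlinear vector autoregressions of any dimension, the stationary law of the fitted empirical-residual recursion has, with probability tending to one, a density with any prescribed number of derivatives. This density and its derivatives are $\sqrt T$-asymptotically normal, even when the innovation densities are discontinuous. The same holds, jointly over all horizons, for the response of the entire density to a normal-rank shock and for responses conditional on any part of the state. Random half-sampling gives simultaneous confidence bands with no tuning parameter. Invertibility cannot be dropped: in the scalar additive model, one critical point of the autoregression function rules out the $\sqrt T$ rate for every density estimator.

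## 1 Introduction

### 1.1 The unresolved density problem

Vianna (2026) develops $\sqrt T$ inference for a nonlinear impulse response computed by feeding raw structural residuals through a fitted transition. His target is a mean response from a completely specified initial state.

Two common questions have a different form. One asks how the response varies with a single state variable, such as unemployment, when the other variables follow their conditional distribution. The other asks how a shock reshapes the density of future outcomes. Both involve the stationary density of the state. The usual estimators average locally and require a bandwidth.

The empirical-residual recursion appears unable to help. From any initial state and at any finite horizon, its law consists of finitely many atoms. Its stationary law can fail to have a density for a dense set of residual configurations. We prove that, nevertheless, the configurations produced by the data almost never have this defect in large samples. The recursion supplies all the smoothing that is needed, with no first-order bias.

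### 1.2 Contributions

The main result is a regularity theorem for the fitted recursion (Theorem 3.4). Its stationary law has a density that is bounded in probability in every weighted Sobolev norm, and iteration converges to that density geometrically in these norms. The contraction rate may be arbitrarily close to one. The transition parameter and the residuals come from the same sample.

This yields a joint asymptotic linear representation for the stationary density, the density responses and the state-conditional responses at all horizons (Theorem 3.5 and Corollary 3.6). The rate is $\sqrt T$ whatever the dimension of the state, the number of conditioning variables or the order of the derivative. The innovation densities need only have bounded variation.

We also show that no density estimator attains this rate when a scalar additive transition has a critical point (Theorem 4.1), and we construct simultaneous bands by half-sampling (Theorem 5.1). No residual-process or bootstrap expansion is assumed.

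### 1.3 Relation to the literature

Simulated nonlinear responses go back to Koop, Pesaran and Potter (1996). We use the normal-rank shock of Gouriéroux and Lee (2023) and the estimator of Vianna (2026), whose four first-order channels reappear below. Müller, Schick and Wefelmeyer (2006) study residual plug-in estimators of conditional expectations. Gonçalves et al. (2026) obtain $\sqrt T$ inference without a parametric transition when the conditioning variable is discrete.

The closest statistical results concern $\sqrt T$ density estimation, beginning with Frees (1994). Schick and Wefelmeyer (2007) treat linear processes, Kim, Zhang and Wu (2015) nonlinear autoregressions, and Truquet (2019) location–scale models. These time-series papers estimate a scalar marginal density with a kernel. For example, Theorem 2 in the preprint of Truquet (2019) requires two bounded derivatives of the innovation density and a bandwidth between the orders $T^{-1/3}$ and $T^{-1/4}$. We remove the kernel and cover the joint density of a vector state with all its derivatives. Those papers need fewer moments and cover some models that we exclude, including GARCH. Franke et al. (2002) obtain a stationary density for the bootstrap process by smoothing the residual distribution.

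The proof draws on the theory of iterated function systems. Averaging a two-path energy over a parameter is the transversality method of Falconer (1988), Solomyak (1995) and Peres and Solomyak (1996). Peres and Schlag (2000) used it for Sobolev regularity, and Simon, Solomyak and Urbański (2001) for nonlinear maps on the line. Feng and Simon (2021) obtain dimension formulas for classes of nonlinear, nonconformal systems. Conditioning on classes of words follows Galicer et al. (2016).

Transversality is a hypothesis of that method, and our assumptions do not supply it for arbitrary pairs of paths. The new step is a coupling under which every pair of distinct paths is transversal. We combine it with finite-dimensional Malliavin integration by parts, as in Bally and Clément (2011), and with perturbation between strong and weak norms, in the spirit of Keller and Liverani (1999).

### 1.4 Organization

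Section 2 introduces the targets and estimators, and Section 3 states the main results. Section 4 gives the lower bound and Section 5 the confidence bands. Section 6 discusses scope. All proofs are in the appendices.

## 2 Population responses and empirical-residual estimation

### 2.1 A scalar model that displays the difficulty

Let $Y_t=\beta_0Y_{t-1}+U_t$ with $0<|\beta_0|<1$. The fitted stationary law is that of $\sum_{i\ge0}\hat\beta^iU_i^*$, where the $U_i^*$ are drawn independently from the $T$ residuals. The first $m$ terms generate up to $T^m$ atoms, and the remaining terms spread each atom over a scale $|\hat\beta|^m$. The atoms multiply much faster than the scale shrinks, so a density is conceivable. It is not automatic.

**Proposition 2.1.** *If the coefficient is $1/2$, $T$ is odd and the $T$ residuals are rational, the stationary law of the recursion has no density.*

The argument is that of Erdős (1939). It shows that closeness of the residuals to the innovations is not enough, so a delta method alone cannot establish a density expansion.

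### 2.2 Responses in the general model

Let $Y_t\in\mathbb R^d$ and $U_t\in\mathbb R^n$ satisfy
$$
Y_t=g(Y_{t-1},U_t;\beta_0),\qquad U_t=G(Y_t,Y_{t-1};\beta_0).
$$
The innovations are i.i.d. with independent components. Write $F_j$ and $Q_j$ for the marginal distribution and quantile functions, and $\pi$ for the stationary density.

Fix a component $k$ and a shock size $\delta$. The normal-rank shock replaces $Q_k(p)$ by $Q_k(\Phi(\Phi^{-1}(p)+\delta))$. Equivalently, it replaces $F_k$ by $\rho_\delta\circ F_k$, where $\rho_\delta(p)=\Phi(\Phi^{-1}(p)-\delta)$. Let $F^\delta$ be the resulting product law.

Let $\mathcal T_{u,\beta}\phi$ be the density of the image of the signed measure $\phi(y)\,dy$ under $g(\cdot,u;\beta)$. Define
$$
\mathcal L_\delta\phi=\int\mathcal T_{u,\beta_0}\phi\,dF^\delta(u),\qquad
P_\delta\phi(y)=\int\phi(g(y,u;\beta_0))\,dF^\delta(u),
$$
and omit the subscript when $\delta=0$. For a response vector $a$, put $a_0(y)=a'y$ and $a_h=P^ha_0$. Vianna's response at horizon $h\ge1$ is $\psi_h=(P_\delta-P)a_{h-1}$.

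Split the state as $y=(z,\tilde z)$. Besides $\pi$, our targets are
$$
\Delta_h=\mathcal L^{h-1}(\mathcal L_\delta\pi-\pi),\qquad
\Psi_h(z)=\frac{\int\psi_h(z,\tilde z)\,\pi(z,\tilde z)\,d\tilde z}{\int\pi(z,\tilde z)\,d\tilde z}. \tag{2.1}
$$
The *density response* $\Delta_h$ is the shocked minus the unshocked density of $Y_h$, starting from stationarity. The *state-conditional response* $\Psi_h(z)$ is the mean response given that the first part of the initial state equals $z$.

### 2.3 The estimator

Given $\hat\beta$, let $\hat U_t=G(Y_t,Y_{t-1};\hat\beta)$, and let $\hat F_j$ be the empirical distribution function of the $\hat U_{jt}$. A hat on any object means that $(\hat\beta,\hat F_1,\dots,\hat F_n)$ replaces the population values.

Thus $\hat\psi_h$ is Vianna's empirical-quantile estimator with exact integration. The function $\hat\pi$ is the Lebesgue density of the stationary law of the fitted recursion, and $\hat\Delta_h,\hat\Psi_h$ follow from (2.1). Existence of $\hat\pi$ is part of what we prove. An undefined estimator is assigned infinite error.

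## 3 Regularity and first-order inference

Write $\langle x\rangle=(1+|x|^2)^{1/2}$, and let $\mathcal B$ be a closed ball centered at $\beta_0\in\mathbb R^p$. A smooth function of $(x,\beta)$ is *tempered* if it and each of its derivatives grow at most polynomially in $x$, uniformly over $\mathcal B$. For a matrix $M$ with $d$ rows, let $\varsigma(M)=\min_{|\xi|=1}|M'\xi|$.

**Assumption 3.1 (Transition).** The maps $g$ and $G$ are tempered, and $G(g(y,u;\beta_0),y;\beta_0)=u$ for all $(y,u)$. The following hold uniformly over states, innovations and $\beta\in\mathcal B$.

1. Every derivative of $g$ of positive order in $(y,u)$ is bounded.
2. For some norm on $\mathbb R^d$, the operator norm of $D_yg$ is at most $\varrho<1$.
3. $\varsigma(D_yg)$ is bounded away from zero.
4. For some $\ell$, the Jacobian of the $\ell$-step state with respect to $(u_1,\dots,u_\ell)$ has $\varsigma$ bounded away from zero.

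**Assumption 3.2 (Innovations).** Each $F_j$ has finite moments of all orders and a density $f_j$ of bounded variation. The sample $Y_0,\dots,Y_T$ comes from the stationary solution.

**Assumption 3.3 (Transition estimator).** The estimator $\hat\beta$ is consistent and, with probability tending to one, solves $\sum_tS_t(\beta)=0$. Here $S_t(\beta)=S(Y_t,Y_{t-1};\beta)$ for a tempered $\mathbb R^p$-valued $S$, $\mathbb E[S_t(\beta_0)\mid Y_{t-1}]=0$, and $H_0=\mathbb E\,\partial_\beta S_t(\beta_0)$ is nonsingular. Put $L_t=-H_0^{-1}S_t(\beta_0)$.

Consider the companion form of $X_t=\mu(X_{t-1},\dots,X_{t-\ell};\beta)+B(\beta)U_t$. Condition 4 holds when $B$ is nonsingular. Condition 3 says that the Jacobian of $\mu$ in its last lag is uniformly nonsingular.

Assumption 3.1 therefore covers every stable linear VAR with nonsingular impact and last-lag matrices, together with smooth nonlinear perturbations that preserve conditions 1–3. In the scalar one-lag case, conditions 2 and 3 read $0<\inf|\mu'|\le\sup|\mu'|<1$. Assumption 3.2 allows uniform and exponential innovations.

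For an integer $s\ge0$, let $H^s$ be the usual Sobolev space, and let $\mathcal H_s$ be the space with norm
$$
\|\phi\|_s^2=\sum_{|\alpha|\le s}\int\langle y\rangle^{2s}|\partial^\alpha\phi(y)|^2\,dy .
$$
For large $s$, this norm dominates the $L^1$ and supremum norms of any given derivative.

**Theorem 3.4 (The fitted recursion has a smooth density).** *Let Assumptions 3.1–3.3 hold. For every $s$ there are $s'$, $\lambda<1$, $\epsilon>0$ and random variables $M_T=O_{\mathbb P}(1)$ such that the following holds with probability tending to one. The fitted stationary law has a density with $\|\hat\pi\|_s\le M_T$, and*
$$
\Big\|\hat{\mathcal L}^m\phi-\hat\pi\int\phi\Big\|_s\le M_T\lambda^m\|\phi\|_{s'} \tag{3.1}
$$
*for all $m\ge0$ and all $\phi\in\mathcal H_{s'}$ supported in $\{|y|\le T^\epsilon\}$.*

Collect the targets in $\Theta=(\pi,(\Delta_h)_{h\ge1},(\psi_h\pi)_{h\ge1})$. Let $\mathbb H_s$ be the Hilbert space of such collections with squared norm
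$$
\|\pi\|_s^2+\sum_{h\ge1}h^2\big(\|\Delta_h\|_s^2+\|\psi_h\pi\|_s^2\big).
$$

**Theorem 3.5 (Asymptotic linear representation).** *Under Assumptions 3.1–3.3, for every $s$,*
$$
\sqrt T(\hat\Theta-\Theta)=\frac1{\sqrt T}\sum_{t=1}^TZ_t+o_{\mathbb P}(1)\quad\text{in }\mathbb H_s, \tag{3.2}
$$
*where $Z_t$ is a stationary, ergodic, square-integrable martingale difference sequence. Hence $\sqrt T(\hat\Theta-\Theta)$ converges weakly in $\mathbb H_s$ to a centered Gaussian element $\mathbb G$ with the covariance of $Z_1$.*

Finite collections of $(a,k,\delta)$ are handled by stacking.

**Corollary 3.6 (Uniform Gaussian limits).** *Under the same assumptions, let $\alpha$ be any multi-index, and let $\mathcal Z$ be a compact set on which the stationary density of $z$ is positive. The processes*
$$
\sqrt T\,\partial^\alpha(\hat\pi-\pi)(y),\qquad
\sqrt T\,\partial^\alpha(\hat\Delta_h-\Delta_h)(y),\qquad
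\sqrt T(\hat\Psi_h-\Psi_h)(z)
$$
*converge jointly to centered Gaussian processes in the supremum norm over $y\in\mathbb R^d$, $z\in\mathcal Z$ and $h\ge1$. The same holds for responses cumulated over horizons.*

### 3.1 Interpretation

When $\beta_0$ is known, the influence function of $\hat\pi(y)$ is
$$
\sum_{j=1}^n\sum_{m\ge0}\{\pi_{m,j}(y\mid U_{jt})-\pi(y)\},
$$
where $\pi_{m,j}(\cdot\mid u)$ is the density of $Y_{t+m}$ given $U_{jt}=u$. These conditional densities play the role of the kernel. Their width is set by the other innovations and does not shrink with $T$. Equation (B.2) adds the direct and generated-residual effects of estimating $\beta_0$.

Equation (3.1) also describes how to compute $\hat\pi$: start from a smooth, compactly supported probability density and iterate $\hat{\mathcal L}$. Any iteration count with $m/\log T\to\infty$ has the same first-order distribution. There is no upper limit on $m$, so it involves no trade-off between bias and variance.

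## 4 What a critical point changes

If the transition collapses the state, earlier innovations cannot smooth the current one. Schick and Wefelmeyer (2009) and Truquet (2019) identify a square-integrability condition on which the rate of convolution estimators depends. The next result shows that its failure constrains every estimator.

**Theorem 4.1 (No root-$T$ estimator).** *Let $Y_t=\mu(Y_{t-1})+U_t$, where $\mu\in C^2(\mathbb R)$ is known, $\sup|\mu'|<1$, and $\mu'(y_0)=0$ for some $y_0$. Let $f$ be a positive Lipschitz density satisfying Assumption 3.2. For every $y$ and $M>0$ there is a smooth, compactly supported $e$ with the following properties.*

*For large $T$, $f_T=f+T^{-1/2}e$ is a density satisfying Assumption 3.2, with the same mean and variance as $f$. Every sequence of estimators $\check\pi_T$ satisfies*
$$
\liminf_{T\to\infty}\ \max_{q\in\{f,f_T\}}\mathbb P_q\big(\sqrt T\,|\check\pi_T-\pi_q(y)|\ge M\big)\ge\tfrac14,
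$$
*where $\pi_q$ is the stationary density under innovation density $q$.*

In this model, therefore, the unsmoothed recursion attains the $\sqrt T$ rate under our assumptions when $\mu'$ is bounded away from zero. When $\mu'$ vanishes somewhere, no choice of bandwidth recovers that rate locally uniformly.

## 5 Half-sample inference

Retain each transition $(Y_{t-1},Y_t)$ independently with probability $1/2$. Let $\hat\beta^*$ be the root of the retained estimating equations nearest to $\hat\beta$. Recompute the retained residuals, and construct $\hat\Theta^*$ and $\hat\Psi^*_h$ as in Section 2.3. This is the random subsampling of Hartigan (1969). No blocks are needed because $Z_t$ is a martingale difference.

**Theorem 5.1 (Simultaneous bands).** *Under Assumptions 3.1–3.3, the conditional law of $\sqrt T(\hat\Theta^*-\hat\Theta)$ given the data converges weakly in probability to that of $\mathbb G$ in every $\mathbb H_s$.*

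*Let $\hat c$ be the conditional $1-\alpha$ quantile of $\sup_{h\ge1,z\in\mathcal Z}|\hat\Psi^*_h(z)-\hat\Psi_h(z)|$, where $0<\alpha<1$. If the Gaussian limit for $\hat\Psi$ is not identically zero, then*
$$
\mathbb P\big(|\hat\Psi_h(z)-\Psi_h(z)|\le\hat c\ \text{ for all }h\ge1,\ z\in\mathcal Z\big)\to1-\alpha .
$$
*The corresponding statements hold for the other processes in Corollary 3.6.*

## 6 Conclusion

Raw residuals determine more than the mean responses of a fitted recursion. Under Assumptions 3.1–3.3 they determine a smooth stationary density, and with it density responses and partially conditioned responses. All are estimable at rate $\sqrt T$ and admit tuning-free simultaneous bands.

The results assume a correctly specified, fixed model and exact evaluation of the fitted operators. They do not cover threshold transitions, locally explosive regimes, or ARCH models with unbounded innovations.

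## Appendix A. Preliminary bounds

We treat the full sample and the half-sample together. Let $I\subset\{1,\dots,T\}$ be the retained dates, $N=|I|$, and $\mathbb Ax_t=N^{-1}\sum_{t\in I}x_t$. Until the proof of Theorem 5.1, hats refer to either fit, and probabilities include the randomness of $I$.

Constants $C,c$ may change between occurrences. They depend on the model and on fixed differentiation orders, but never on $T$, the length of a path or the indices it uses. The symbol $s'$ denotes a sufficiently large order. Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and zero on $[2,\infty)$.

Contraction implies that a path with inputs $u_i$ satisfies
$$
|X_m|\le C\varrho^m|X_0|+C\sum_{i\le m}\varrho^{m-i}\langle u_i\rangle . \tag{A.1}
$$
The true and fitted recursions each have a unique stationary law, which attracts every initial law weakly. The stationary process $Y_t$ is a function of current and past innovations and has all moments.

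By Hadamard's theorem, a smooth map of $\mathbb R^d$ with uniformly bounded inverse Jacobian is a diffeomorphism. Thus $g(\cdot,u;\beta)$ has a tempered inverse whose positive-order derivatives in $y$ are bounded. Also $\langle y\rangle\le C\langle u\rangle\langle g^{-1}(y,u;\beta)\rangle$. Since $\mathcal T_{u,\beta}\phi=(\phi\circ g^{-1})|\det D_yg^{-1}|$, the chain rule and a change of variables give
$$
\|\mathcal T_{u,\beta}\phi\|_{H^s}\le C\|\phi\|_{H^s},\qquad
\|\partial_{u,\beta}^\alpha\mathcal T_{u,\beta}\phi\|_s\le C\langle u\rangle^c\|\phi\|_{s'}. \tag{A.2}
$$

**Lemma A.1 (Path derivatives).** *Let $x_t=\gamma_t(x_{t-1},v)$, with $v$ of fixed dimension. Suppose that, along the path, $\|D_x\gamma_t\|\le\varrho$ and the derivatives of $\gamma_t$ of orders $1,\dots,K$ are uniformly bounded. For $1\le|\alpha|\le K$:*

- *(a) $|\partial^\alpha_{x_0,v}x_t|\le C$;*
- *(b) $|\partial^\alpha_{x_0}x_t|\le C\varrho^t$;*
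- *(c) $\sum_t|\partial_v^\alpha x_t|\le C$ if at most $K$ of the maps depend on $v$.*

*Proof.* We have $\partial^\alpha x_t=D_x\gamma_t\,\partial^\alpha x_{t-1}+e_t$, where $e_t$ is a polynomial with bounded coefficients in lower-order derivatives of $x_{t-1}$. If $\gamma_t$ does not depend directly on the differentiated variables, each monomial has at least two factors. By induction on $|\alpha|$, the term $e_t$ is bounded in (a), $O(\varrho^{2t})$ in (b), and summable in (c). Solve the linear recursion. ∎

**Lemma A.2 (Integration by parts).** *Let $v=(v^1,\dots,v^K)$, $v^r\in\mathbb R^{n\ell}$, have independent coordinates with densities among the $f_j$. Let $\Xi(v)$ be smooth, and let $W(v)\in\mathbb R^d$ be smooth near the support of $\Xi$. Suppose that on this support the following are bounded by $M\ge1$: the derivatives of $\Xi$ of orders $0,\dots,K$, those of $W$ of orders $1,\dots,K+1$, and each $1/\varsigma(\partial_{v^r}W)$. Then*
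$$
\big|\mathbb E[\Xi\,(\partial^\alpha\kappa)(W)]\big|\le CM^C\|\kappa\|_\infty,\qquad|\alpha|\le K,
$$
*for every bounded smooth $\kappa$ with bounded derivatives.*

*Proof.* Mollifying $f_j$ approximates it in $L^1$ and keeps $\|f_j'\|_{L^1}$ below its total variation. We may therefore assume smooth densities.

Put $D_r=\partial_{v^r}W$ and $B^r=D_r'(D_rD_r')^{-1}$. Then
$$
(\partial_i\kappa)(W)=\sum_lB^r_{li}\,\partial_{v^r_l}[\kappa(W)].
$$
Remove the first derivative from $\kappa$ by integrating by parts in $v^1$, the second by using $v^2$, and so on. Boundary terms vanish because the densities vanish at infinity. Each coordinate density is differentiated at most once. Every resulting term is $\kappa(W)$, times a factor bounded by $CM^C$, times a product of functions $f_j$ or $f_j'$ of distinct coordinates. Integrate absolute values. ∎

Let $\mathsf w(\phi)=\sup_\xi\langle\xi\rangle^{-1}\big|\int e^{\mathrm i\xi'y}\phi(y)\,dy\big|$.

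**Lemma A.3 (Interpolation).** *With $\sigma=4s+d$, there is $\vartheta\in(0,1)$ such that*
$$
\|\phi\|_s\le C\,\mathsf w(\phi)^\vartheta\Big(\|\phi\|_{H^\sigma}+\int\langle y\rangle^\sigma|\phi|\Big)^{1-\vartheta}.
$$

*Proof.* Normalize the bracket to one, so that $\mathsf w(\phi)\le1$. Splitting frequencies at $\Lambda\ge1$ gives
$$
\|\phi\|_{H^{2s}}^2\le C\Lambda^{4s+d+2}\mathsf w(\phi)^2+C\Lambda^{-2}.
$$
Optimizing $\Lambda$ bounds this by a positive power of $\mathsf w(\phi)$. Integration by parts gives $\|\phi\|_s^2\le C\|\phi\|_{H^{2s}}\|\langle y\rangle^{2s}\phi\|_{L^2}$. Finally, $\|\langle y\rangle^{2s}\phi\|_{L^2}^2\le\|\phi\|_\infty\int\langle y\rangle^{4s}|\phi|\le C$ by Sobolev embedding. ∎

An $m$-step path is $C\varrho^m$-Lipschitz in its initial state. Together with (A.1), this shows that when $\int\phi=0$,
$$
\mathsf w(\mathcal L^m\phi)\le C\varrho^m\|\phi\|_{d+1},\qquad
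\int\langle y\rangle^\sigma|\mathcal L^m\phi|\le C\|\phi\|_{\sigma+d}\int\langle u\rangle^\sigma dF . \tag{A.3}
$$
The same inequalities hold with hats.

**Lemma A.4 (The population operator).** *For every $s$, $\pi\in\mathcal H_s$, and there is $\lambda<1$ such that $\|\mathcal L^m\phi\|_s\le C\lambda^m\|\phi\|_{s'}$ whenever $\int\phi=0$.*

*Proof.* Let $\bar X(y,v)$ be the state after $K\ell$ true transitions from $y$, with the inputs divided into $K$ runs $v^r$ of length $\ell$. The matrix $\partial_{v^r}\bar X$ is a product of at most $K\ell$ state Jacobians and one Jacobian from Assumption 3.1(4). Hence
$$
\varsigma(\partial_{v^r}\bar X)\ge c_K>0 . \tag{A.4}
$$
Apply Lemma A.2 with $K=\sigma+d$, $\Xi=1$ and $\kappa(y)=e^{\mathrm i\xi'y}$. The characteristic function of $\bar X$ is $O(\langle\xi\rangle^{-K})$ uniformly in $y$. Thus $\|\mathcal L^m\phi\|_{H^\sigma}\le C\|\phi\|_{L^1}$ for $m\ge K\ell$, and (A.2) handles smaller $m$. Lemma A.3 and (A.3) give the geometric bound.

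For a smooth, compactly supported probability density $q$, apply that bound to $\mathcal Lq-q$. Then $\mathcal L^mq$ converges in $\mathcal H_s$, and its limit is $\pi$. ∎

## Appendix B. Generated residuals

### B.1 The fit as a smooth function of the innovations

Given $(Y_0,I)$, the sample is a function of $U=(U_{jt})\in\mathbb R^{nT}$. For $i=(i_1,\dots,i_n)\in I^n$, put $U_{[i]}=(U_{j,i_j})_{j\le n}$. Let $U_{[i]}(\beta)$ be the corresponding vector of residuals computed at $\beta$.

**Lemma B.1.** *Fix $K\ge1$. There is $\epsilon>0$ such that the following holds for large $T$, with $R=T^\epsilon$. Given $|Y_0|\le R$ and $N\ge T/3$, there are an open set $\mathcal O\subset\mathbb R^{nT}$, a smooth $\chi:\mathbb R^{nT}\to[0,1]$ compactly supported in $\mathcal O$, and a smooth $\tilde\beta:\mathcal O\to\mathcal B$ with these properties.*

*(a) Every partial derivative of $\chi$ of order at most $K$ is bounded by $C$. The event*
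$$
E_T=\{|Y_0|\le R,\ N\ge T/3,\ \chi(U)=1,\ \tilde\beta(U)=\hat\beta\}
$$
*has probability tending to one, and $\hat\beta-\beta_0=\mathbb AL_t+o_{\mathbb P}(T^{-1/2})$.*

*(b) The maps $\gamma_i(y,U)=g(y,U_{[i]}(\tilde\beta);\tilde\beta)$ preserve a convex set $\mathbb B\supset\{|y|\le2R\}$. On $\mathbb B\times\mathcal O$,*
$$
\big|\partial^\alpha_{y,U}\{\gamma_i(y,U)-g(y,U_{[i]};\beta_0)\}\big|\le T^{-1/4},\qquad|\alpha|\le K+1 . \tag{B.1}
$$

*Proof.* Let $\bar S=\mathbb AS_t$ and, using Euclidean norms,
$$
\chi=\chi_0\big(T^{1/3}|\bar S(\beta_0)|\big)\,
\chi_0\big(12|H_0^{-1}|\,|\partial_\beta\bar S(\beta_0)-H_0|\big)\prod_{j,t}\chi_0(|U_{jt}|/R).
$$
Let $\mathcal O$ be the set where all arguments of $\chi_0$ are below $3$. The exponents $c$ below do not depend on $\epsilon$, which we choose so that $c\epsilon<1/12$.

On $\mathcal O$ we have $|Y_t|\le CR$, so fixed-order derivatives of $\bar S$ in $\beta$ are $O(R^c)$. By Lemma A.1(c), those involving at least one coordinate of $U$ are $O(R^c/T)$. This bounds the derivatives of $\chi$.

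For large $T$, the map $\beta\mapsto\beta-H_0^{-1}\bar S(\beta)$ is a $1/2$-contraction of $\{|\beta-\beta_0|\le T^{-1/4}\}$ into itself. Its fixed point satisfies $|\tilde\beta-\beta_0|\le CT^{-1/3}$ and is smooth in $U$ by the implicit function theorem. Repeatedly differentiating $\bar S(\tilde\beta)=0$ gives $|\partial_U^\alpha\tilde\beta|\le CR^c/T$ for $1\le|\alpha|\le K+1$.

It follows that $|U_{[i]}(\tilde\beta)-U_{[i]}|\le1$. We may therefore take for $\mathbb B$ a ball of radius $CR$ in the contraction norm. The difference in (B.1) equals
$$
\Big[\int_0^1\frac{\partial}{\partial\beta'}\{g(y,U_{[i]}(\beta);\beta)\}\Big|_{\beta=\beta_0+x(\tilde\beta-\beta_0)}dx\Big](\tilde\beta-\beta_0).
$$
The bracket and its derivatives are $O(R^c)$. Leibniz's rule bounds the left side of (B.1) by $CR^cT^{-1/3}\le T^{-1/4}$.

The moment conditions, the martingale property and the ergodic theorem give $\mathbb P(\chi=1)\to1$. In particular, a consistent root exists in the half-sample, so the root nearest to the full-sample estimate is consistent. Taylor expansion shows that any consistent root has the stated linearization. It therefore lies within $T^{-1/4}$ of $\beta_0$, and equals $\tilde\beta$, with probability tending to one. ∎

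### B.2 Smooth functionals of ordinary and shifted residuals

For $A(u,\beta)$ with values in a separable Hilbert space, define
$$
\mathbb D_\delta A=\int A(u,\hat\beta)\,d\hat F^\delta(u)-\int A(u,\beta_0)\,dF^\delta(u).
$$
Let $A_j(u_j)$ be the integral of $A(u,\beta_0)$ over the other coordinates under $F^\delta$. Put $J_k=\rho_\delta'$ and $J_j=1$ for $j\ne k$. Define $\omega_j=(dA_j/du)\,J_j(F_j)$ on $\{0<F_j<1\}$, and $\omega_j=0$ elsewhere. Let $\dot G_{jt}$ be the row vector $\partial_\beta G_j(Y_t,Y_{t-1};\beta_0)$.

**Lemma B.2.** *(a) For every $c\ge0$ there is $V_T=O_{\mathbb P}(T^{-1/2})$ such that, simultaneously for all continuously differentiable $A$,*
$$
\|\mathbb D_\delta A\|\le V_T\sup_{u,\beta}\langle u\rangle^{-c}\|D_{u,\beta}A\|.
$$

*(b) If $A$ is fixed and tempered, then $\mathbb D_\delta A=\mathbb AZ_t[A,\delta]+o_{\mathbb P}(T^{-1/2})$, where*
$$
\begin{aligned}
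Z_t[A,\delta]={}&\Big\{\int\partial_\beta A(u,\beta_0)\,dF^\delta+\sum_j\mathbb E[\omega_j(U_{jt})\dot G_{jt}]\Big\}L_t\\
&+\sum_j\int\omega_j(u)\big[F_j(u)-\mathbf 1\{U_{jt}\le u\}\big]\,du
\end{aligned}\tag{B.2}
$$
*is a square-integrable martingale difference.*

*Proof.* Consider one component and drop its index. Let $F_T,Q_T$ be the empirical distribution and quantile functions of its true innovations over $I$. Put $\varpi(p)=[p(1-p)]^{-1/4}$ and $\Lambda(u)=\int_0^u\langle x\rangle^cdx$. We first show that
$$
V:=\int_0^1|\Lambda(\hat Q)-\Lambda(Q)|\,\varpi\,dp=O_{\mathbb P}(T^{-1/2}). \tag{B.3}
$$

Insert $\Lambda(Q_T)$. Sorting minimizes squared distance and $\varpi\in L^2$, so the part between $\hat Q$ and $Q_T$ is at most
$$
C\big(\mathbb A|\Lambda(\hat U_t)-\Lambda(U_t)|^2\big)^{1/2}=O_{\mathbb P}(T^{-1/2}).
$$
For the other part, use Fubini's theorem and $|\int_p^{p'}\varpi|\le C|p'-p|\varpi(p)$. The resulting bound is $C\int\langle u\rangle^c|F_T-F|\varpi(F)\,du$ over $\{0<F<1\}$. Given $I$, its mean is at most $CN^{-1/2}\int\langle u\rangle^c[F(1-F)]^{1/4}du$, and this integral is finite. This proves (B.3).

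The function $\rho_\delta'(p)=\exp\{\delta\Phi^{-1}(p)-\delta^2/2\}$ is $o(\varpi(p))$ at both endpoints. Also $\int\phi\,d(\rho_\delta\circ F)=\int\phi(Q)\rho_\delta'\,dp$ for any distribution function $F$. Thus (B.3) bounds the effect of replacing one marginal, and shows that every moment of $\hat F^\delta$ is $O_{\mathbb P}(1)$. Replacing $\beta$ and the marginals one at a time proves (a).

Applying the same bound twice, to second derivatives of $A$, gives
$$
\mathbb D_\delta A=\Big(\int\partial_\beta A\,dF^\delta\Big)(\hat\beta-\beta_0)+\sum_j\int[A_j(\hat Q_j)-A_j(Q_j)]J_j\,dp+O_{\mathbb P}(T^{-1}).
$$

Suppose temporarily that $J_j$ is smooth and compactly supported in $(0,1)$. Fubini's theorem and Taylor expansion write the $j$th term as
$$
-\int\frac{dA_j}{du}\int_{F_j(u)}^{\hat F_j(u)}J_j\,dp\,du
=\int\omega_j(F_j-\hat F_j)\,du+O\big(V\|\hat F_j-F_j\|_\infty\big).
$$
The remainder is $o_{\mathbb P}(T^{-1/2})$, because (B.3) and continuity of $F_j$ give uniform consistency. The main term equals $\mathbb A\zeta(\hat U_{jt})$, where $\zeta(x)=\int\omega_j(u)[F_j(u)-\mathbf 1\{x\le u\}]\,du$. The derivative of $\zeta$ is $\omega_j$, which is bounded and Lipschitz because $f_j$ is bounded. Expanding around $U_{jt}$ and using the ergodic theorem gives the $j$th terms of (B.2).

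For the actual $J_j$, choose a smooth, compactly supported approximation with error at most $\eta\varpi$. The $j$th term changes by at most $C\eta V$. The coefficient of $L_t$ changes by $O(\eta)$, by Cauchy–Schwarz. The centered variable $\zeta(U_{jt})$ changes in $L^2$ by at most $C\eta\int\langle u\rangle^c[F_j(1-F_j)]^{1/4}du$, by Minkowski's inequality. Let $\eta\downarrow0$. ∎

## Appendix C. Regularity of the fitted recursion

### C.1 A partition of the resampling indices

**Lemma C.1.** *For fixed $D$, the set $I^D$ has a partition into at most $CN^{D-1/2}$ classes such that any two different members of a class have, together, $2D$ distinct entries.*

*Proof.* Put $M=\lceil\sqrt N\rceil$. Repeatedly remove a family of $M$ arrays whose $MD$ entries are all distinct, and make it a class.

When this is no longer possible, choose among the remaining arrays a maximal family with all entries distinct. It has fewer than $M$ members. Every remaining array either repeats an entry or contains one of the at most $MD$ entries of this family. Hence at most $(M+1)D^2N^{D-1}$ arrays remain. Make each a singleton class. The number of classes is at most $N^D/M+(M+1)D^2N^{D-1}$. ∎

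### C.2 A bound uniform in the number of iterations

**Proposition C.2.** *Fix $\sigma$, put $K=2\sigma+d$, and take $R$ and $E_T$ from Lemma B.1. For large $T$, every $m\ge0$, and every smooth $\phi$ supported in $\{|y|\le2R\}$,*
$$
\mathbb E\big[\mathbf 1_{E_T}\|\hat{\mathcal L}^m\phi\|_{H^\sigma}^2\big]\le C\big(\|\phi\|_{L^1}^2+\|\phi\|_{H^\sigma}^2\big).
$$

*Proof.* Condition on $(Y_0,I)$ as in Lemma B.1. This leaves the law of $U$ unchanged. Let $\tilde{\mathcal L}$ be the operator that applies $\gamma_i$ with $i$ uniform on $I^n$. It equals $\hat{\mathcal L}$ on $E_T$. It therefore suffices to bound $\mathbb E_U[\chi\|\partial^\alpha\tilde{\mathcal L}^m\phi\|_{L^2}^2]$ for $|\alpha|\le\sigma$.

*Step 1: couple two paths.* Let $b=b_0+K\ell$, where the constant $b_0$ is chosen in Step 2. Divide the last $b\lfloor m/b\rfloor$ simulation dates into blocks of length $b$, numbered $1,2,\dots$ backward from date $m$. Call the earliest $b_0$ dates of a block its *buffer* and the other $K\ell$ dates its *core*. Partition the index arrays of a block by Lemma C.1, with $D=nb$.

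Draw a uniform index sequence $\mathbf i\in(I^n)^m$, independently of $U$. Let $\mathcal C$ record the class of each block and the indices at the leftover initial dates. Let $\mathbf i'$ be a conditionally independent copy of $\mathbf i$ given $\mathcal C$.

The pairs of blocks are independent. The probability that a pair agrees is the number of classes divided by $N^D$, which is at most $\varepsilon_T=CT^{-1/2}$. If a pair does not agree, all its $2D$ indices are distinct.

Let $\Gamma_{\mathbf i}(x,U)$ be the endpoint of the path started at $x$. Let $\phi_{\mathbf i}$ be the image of $\phi$ under this map, and $\phi_{\mathcal C}$ its average given $\mathcal C$. Jensen's inequality gives
$$
\|\partial^\alpha\tilde{\mathcal L}^m\phi\|_{L^2}^2\le\mathbb E_{\mathcal C}\|\partial^\alpha\phi_{\mathcal C}\|_{L^2}^2 .
$$
Take a smooth, even probability density $\eta_\theta$ supported in $\{|y|\le\theta/2\}$, and put $\kappa_\theta=\eta_\theta*\eta_\theta$. With $W=\Gamma_{\mathbf i}(x,U)-\Gamma_{\mathbf i'}(x',U)$, conditional independence gives
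$$
\mathbb E\big[\chi\|\partial^\alpha(\eta_\theta*\phi_{\mathcal C})\|_{L^2}^2\big]
=(-1)^{|\alpha|}\,\mathbb E_{\mathbf i,\mathbf i'}\iint\mathbb E_U[\chi\,(\partial^{2\alpha}\kappa_\theta)(W)]\,\phi(x)\phi(x')\,dx\,dx' . \tag{C.1}
$$

Suppose that the most recent block in which $\mathbf i$ and $\mathbf i'$ differ has number $\nu$. We claim that, for $\theta$ small enough depending on $m$,
$$
\big|\mathbb E_U[\chi\,(\partial^{2\alpha}\kappa_\theta)(W)]\big|\le C^\nu, \tag{C.2}
$$
uniformly over such index sequences and over $x,x'\in\mathbb B$.

*Step 2: transversality at the end of block $\nu$.* Let $\tau$ be the last date of that block, and denote the two paths by $X_t$ and $X'_t$. Divide the core into $K$ runs of $\ell$ dates. Let $v^r$ collect the coordinates of $U$ selected by $\mathbf i$ in run $r$.

The coordinates of $v=(v^1,\dots,v^K)$ are distinct. None is selected by $\mathbf i$ in the buffer or by $\mathbf i'$ anywhere in the block. Fix all other coordinates of $U$.

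Both paths may use coordinates of $v$ any number of times outside the block. Nevertheless, (B.1) and Lemma A.1(a) bound all $v$-derivatives of $X_t$ and $X_t'$ of orders $1,\dots,K+1$. The bound does not depend on $t$ or $b_0$.

At a date when a path selects no coordinate of $v$, its first derivative in $v$ is contracted by $\varrho$ and changed by $O(T^{-1/4})$, again by (B.1). Therefore
$$
|\partial_vX_{\tau-K\ell}|+|\partial_vX'_\tau|\le C(\varrho^{b_0}+T^{-1/4}).
$$
By (B.1), the map followed by the first path through the core is within $CT^{-1/4}$, together with its first derivatives, of the map $\bar X$ in (A.4). Consequently,
$$
\varsigma\big(\partial_{v^r}(X_\tau-X'_\tau)\big)\ge c_K-C(\varrho^{b_0}+T^{-1/4}).
$$
The constants here do not depend on $b_0$. Fix $b_0$ so that the right side is at least $c_K/2$ for large $T$.

*Step 3: carry transversality to date $m$.* After date $\tau$, both paths follow the same composition $\Gamma(\cdot,v)$ of $(\nu-1)b$ maps. Assumption 3.1(3) gives
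$$
\varsigma(D_y\Gamma)\ge C^{-\nu},\qquad|X_\tau-X'_\tau|\le C^\nu|W|.
$$
By Lemma A.1(a), the second derivatives of $\Gamma$ in $(y,v)$ are bounded for $y$ in the convex set $\mathbb B$. Differentiating $W=\Gamma(X_\tau,v)-\Gamma(X'_\tau,v)$ therefore gives
$$
\partial_{v^r}W=D_y\Gamma(X_\tau,v)\,\partial_{v^r}(X_\tau-X'_\tau)+O(|X_\tau-X'_\tau|).
$$
Thus $\varsigma(\partial_{v^r}W)\ge C^{-\nu}-C^\nu|W|$. For a suitable constant $C_1>1$,
$$
|W|\le2C_1^{-\nu}\quad\Longrightarrow\quad\varsigma(\partial_{v^r}W)\ge C_1^{-\nu},\qquad r=1,\dots,K .
$$

If $\theta\le C_1^{-m}$, replacing $\chi$ by $\Xi=\chi\,\chi_0(C_1^\nu|W|)$ does not change the left side of (C.2). Write $\kappa_\theta=\partial_1\cdots\partial_d\mathsf K_\theta$, where $\mathsf K_\theta$ is its distribution function. Then $\partial^{2\alpha}\kappa_\theta$ is a derivative of order at most $K$ of a function bounded by one. Lemma A.2 applies with $M=C^\nu$. Integrating over the other coordinates of $U$ proves (C.2).

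*Step 4: sum over pairs.* The most recent differing block has number $\nu$ with probability at most $\varepsilon_T^{\nu-1}$.

The sequences coincide with probability at most $\varepsilon_T^{\lfloor m/b\rfloor}$. In that case, the signed double integral in (C.1) equals $\mathbb E_U[\chi\|\partial^\alpha(\eta_\theta*\phi_{\mathbf i})\|_{L^2}^2]$. By (A.2), this is at most $C^m\|\phi\|_{H^\sigma}^2$.

Hence (C.1) is at most
$$
\|\phi\|_{L^1}^2\sum_{\nu\ge1}C^\nu\varepsilon_T^{\nu-1}+C^b(C^b\varepsilon_T)^{\lfloor m/b\rfloor}\|\phi\|_{H^\sigma}^2 .
$$
Since $\varepsilon_T\to0$, both coefficients are bounded uniformly in $m$ for large $T$. Let $\theta\downarrow0$ and apply Fatou's lemma. ∎

### C.3 Proof of Theorem 3.4

Apply Proposition C.2 with $\sigma=4s+d$. Let $N_m$ be the operator norm of
$$
\phi\mapsto\hat{\mathcal L}^m\big(\chi_0(|\cdot|/R)\,\phi\big)
$$
from $\mathcal H_{s'}$ to $H^\sigma$. For each fixed Schwartz function $\phi$, the squared norm of its image has expectation at most $C\|\phi\|_\sigma^2$ on $E_T$.

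The embedding $\mathcal H_{s'}\subset\mathcal H_\sigma$ is Hilbert–Schmidt for large $s'$; this is the nuclearity of the Schwartz space. Summing over an orthonormal basis of Schwartz functions gives $\mathbb E[\mathbf 1_{E_T}N_m^2]\le C$. Summing next over $m$ with weights $(m+1)^{-2}$ gives
$$
\sup_{m\ge0}\frac{N_m}{m+1}=O_{\mathbb P}(1).
$$
Combine this with the hatted version of (A.3) and Lemma A.3. For any $\lambda\in(\varrho^\vartheta,1)$,
$$
\|\hat{\mathcal L}^m\phi\|_s\le O_{\mathbb P}(1)\,\lambda^m\|\phi\|_{s'}, \tag{C.3}
$$
simultaneously for all $m$ and all $\phi$ supported in $\{|y|\le R\}$ with $\int\phi=0$.

Fix a smooth probability density $q$ supported in the unit ball. The moment conditions give $\max_t|\hat U_t|=o_{\mathbb P}(R)$. Thus $\hat{\mathcal L}q-q$ has the required support with probability tending to one, and its $\mathcal H_{s'}$ norm is $O_{\mathbb P}(1)$ by (A.2).

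By (C.3), $\hat{\mathcal L}^mq$ converges geometrically in $\mathcal H_s$ to a limit of norm $O_{\mathbb P}(1)$. It also converges weakly to the fitted stationary law, so the limit is the density $\hat\pi$. Applying (C.3) to $\phi-q\int\phi$ gives (3.1). ∎

## Appendix D. Proofs of the remaining results

### D.1 First-order expansion

*Proof of Theorem 3.5.* Each estimate below holds for every $s$, with $\lambda<1$ depending on $s$. The $O_{\mathbb P}$ factors do not depend on the horizon.

Put $\mathcal E_\delta=\hat{\mathcal L}_\delta-\mathcal L_\delta$ and $\mathcal E=\mathcal E_0$. Then
$$
\mathcal E_\delta\phi=\mathbb D_\delta[\mathcal T_{u,\beta}\phi-\phi], \tag{D.1}
$$
and the expression in brackets has integral zero. Lemma B.2(a) and (A.2) give $\|\mathcal E_\delta\phi\|_s\le O_{\mathbb P}(T^{-1/2})\|\phi\|_{s'}$ simultaneously for all $\phi$, including data-dependent $\phi$.

*Step 1: the stationary density.* By Lemma A.4, $\mathcal R=\sum_{m\ge0}\mathcal L^m$ maps functions of integral zero boundedly from $\mathcal H_{s'}$ to $\mathcal H_s$. Stationarity gives $(\mathrm{Id}-\mathcal L)(\hat\pi-\pi)=\mathcal E\hat\pi$, and hence $\hat\pi-\pi=\mathcal R\mathcal E\hat\pi$.

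Theorem 3.4 now yields $\|\hat\pi-\pi\|_s=O_{\mathbb P}(T^{-1/2})$ for every $s$. Substituting this back gives
$$
\hat\pi-\pi=\mathcal R\mathcal E\pi+O_{\mathbb P}(T^{-1}). \tag{D.2}
$$

*Step 2: density responses.* We have
$$
\hat\Delta_1-\Delta_1=\mathcal E_\delta\pi+(\mathcal L_\delta-\mathrm{Id})\mathcal R\mathcal E\pi+O_{\mathbb P}(T^{-1}),
$$
where every term has integral zero. Telescoping gives
$$
\hat\Delta_h-\Delta_h=\mathcal L^{h-1}(\hat\Delta_1-\Delta_1)+\sum_{i=1}^{h-1}\mathcal L^{h-1-i}\mathcal E\hat\Delta_i . \tag{D.3}
$$
By (A.1), $\hat\Delta_1$ is supported in a ball of radius $C(1+\max_t|\hat U_t|)=o_{\mathbb P}(T^\epsilon)$. So (3.1) gives $\|\hat\Delta_i\|_s\le O_{\mathbb P}(1)\lambda^i$.

Equation (D.3) then gives $\|\hat\Delta_h-\Delta_h\|_s\le O_{\mathbb P}(T^{-1/2})\lambda^h$, after increasing $\lambda$. Replacing $\hat\Delta_i$ by $\Delta_i$ in the sum in (D.3) therefore costs $O_{\mathbb P}(T^{-1})\lambda^h$.

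*Step 3: mean responses.* Let $[\phi]_{s,c}=\max_{1\le|\alpha|\le s}\sup_y\langle y\rangle^{-c}|\partial^\alpha\phi(y)|$. Lemma A.1(b) and (A.1) give
$$
[P^i\phi]_{s,c}\le C\varrho^i[\phi]_{s,c},\qquad[a_i]_{s,0}+[\hat a_i]_{s,0}\le C\varrho^i .
$$
The operators $P_\delta-P$ and $\mathcal F_\delta=\hat P_\delta-P_\delta$ annihilate constants, and
$$
\mathcal F_\delta\phi=\mathbb D_\delta[\phi(g(\cdot,u;\beta))-\phi(0)]. \tag{D.4}
$$
The chain rule and Lemma B.2(a) give, for $0\le|\alpha|\le s$ and some $c'$,
$$
|\partial^\alpha(P_\delta-P)\phi|\le C\langle y\rangle^{c'}[\phi]_{s+1,c},\qquad
|\partial^\alpha\mathcal F_\delta\phi|\le O_{\mathbb P}(T^{-1/2})\langle y\rangle^{c'}[\phi]_{s+1,c}.
$$
Now use the identities
$$
\hat a_h-a_h=\sum_{i=0}^{h-1}P^{h-1-i}\mathcal F_0\hat a_i,
$$
$$
\hat\psi_h-\psi_h=(\mathcal F_\delta-\mathcal F_0)\hat a_{h-1}+(P_\delta-P)\sum_{i=0}^{h-2}P^{h-2-i}\mathcal F_0\hat a_i .
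$$
The first gives $[\hat a_h-a_h]_{s,c}\le O_{\mathbb P}(T^{-1/2})\lambda^h$ for some $c$. Removing the hats on the right of the second therefore changes each derivative of order at most $s$ by $O_{\mathbb P}(T^{-1})\lambda^h\langle y\rangle^{c'}$. Since $\pi$ belongs to every $\mathcal H_s$ and (D.2) holds in every $\mathcal H_s$, polynomial factors are harmless. We obtain
$$
\hat\psi_h\hat\pi-\psi_h\pi=\psi_h\mathcal R\mathcal E\pi+\pi\Big\{(\mathcal F_\delta-\mathcal F_0)a_{h-1}+(P_\delta-P)\sum_{i=0}^{h-2}P^{h-2-i}\mathcal F_0a_i\Big\}+O_{\mathbb P}(T^{-1})\lambda^h
$$
in $\mathcal H_s$.

*Step 4: collect terms.* Insert (D.1) and (D.4) into the leading terms of Steps 1–3, and move the deterministic operators inside $\mathbb D_0$ and $\mathbb D_\delta$. At horizon $h$, each resulting integrand and each of its $(u,\beta)$-derivatives has $\mathcal H_s$ norm at most $C\lambda^h\langle u\rangle^c$. Thus there are fixed tempered $\mathbb H_s$-valued maps $A^0,A^1$ with
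$$
\hat\Theta-\Theta=\mathbb D_0A^0+\mathbb D_\delta A^1+O_{\mathbb P}(T^{-1}).
$$
Lemma B.2(b) gives
$$
\hat\Theta-\Theta=\mathbb AZ_t+o_{\mathbb P}(T^{-1/2}),\qquad Z_t=Z_t[A^0,0]+Z_t[A^1,\delta]. \tag{D.5}
$$
For the full sample this is (3.2).

Normalized sums of real stationary, ergodic, square-integrable martingale differences are asymptotically normal (Billingsley, 1961). This handles every finite-dimensional projection $\Pi$. Orthogonality gives
$$
\mathbb E\Big\|(\mathrm{Id}-\Pi)\,T^{-1/2}\sum_tZ_t\Big\|^2=\mathbb E\|(\mathrm{Id}-\Pi)Z_1\|^2,
$$
which tends to zero as $\Pi$ increases to the identity. Weak convergence in $\mathbb H_s$ follows. ∎

*Proof of Corollary 3.6.* For large $s$, Sobolev embedding gives $\langle y\rangle^{d+1}|\partial^\alpha\phi(y)|\le C\|\phi\|_s$. Differentiation and integration over $\tilde z$ are therefore bounded into the supremum norm. Cumulation over horizons is bounded because of the weights $h^2$. The ratio in (2.1) is Fréchet differentiable, since its denominator is bounded away from zero on $\mathcal Z$. Apply the delta method. ∎

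### D.2 Half-sampling

*Proof of Theorem 5.1.* Equation (D.5) holds for both fits with the same $Z_t$. Let $\xi_t=1$ if date $t$ is retained, and $\xi_t=-1$ otherwise. Since $2N/T\to1$, subtraction gives
$$
\sqrt T(\hat\Theta^*-\hat\Theta)=T^{-1/2}\sum_t\xi_tZ_t+o_{\mathbb P}(1).
$$
By Markov's inequality, the remainder is also conditionally negligible in probability.

Given the data, the summands are independent and centered. The ergodic theorem gives convergence of the covariances and the Lindeberg condition for each finite-dimensional projection $\Pi$. The conditional second moment outside $\Pi$ is $T^{-1}\sum_t\|(\mathrm{Id}-\Pi)Z_t\|^2$, which converges to $\mathbb E\|(\mathrm{Id}-\Pi)Z_1\|^2$. This proves conditional convergence.

Linearize the maps in Corollary 3.6 at $\Theta$ for both fits, and subtract. The original and half-sample suprema then have the same limit. The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution (Tsirelson, 1975), and the coverage statement follows. ∎

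### D.3 The two negative results

*Proof of Theorem 4.1.* Let $\nu$ be the stationary law of $\mu(Y_t)$ under $f$. The density $\pi_f=f*\nu$ is continuous and positive. Since $\mu'(y_0)=0$, the interval of small radius $r$ about $\mu(y_0)$ has $\nu$-mass at least $c\sqrt r$. A square-integrable density would give mass $o(\sqrt r)$, so $\nu$ has no such density near $\mu(y_0)$.

Let $O$ be the open interval of radius one about $y-\mu(y_0)$. By the Riesz representation theorem, $e\mapsto(e*\nu)(y)$ is unbounded on $C_c^\infty(O)$ in the $L^2$ norm. It remains unbounded under the three continuous restrictions $\int u^ie(u)\,du=0$, $i=0,1,2$. Given $M'$, choose such an $e$ with
$$
\int e^2/f=\tfrac14,\qquad(e*\nu)(y)\ge M'.
$$

Let $d_W$ be the Wasserstein distance of order one, and put $\varrho=\sup|\mu'|$. Contraction and Cauchy–Schwarz give
$$
d_W(\pi_{f_T},\pi_f)\le\frac{d_W(f_T,f)}{1-\varrho}\le\frac{T^{-1/2}}{1-\varrho}\int|ue(u)|\,du\le CT^{-1/2},
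$$
with $C$ independent of $e$. If $\nu_T$ is the analogue of $\nu$ under $f_T$, then
$$
\pi_{f_T}-\pi_f=T^{-1/2}e*\nu_T+f*(\nu_T-\nu).
$$
Since $f$ is Lipschitz, $\liminf\sqrt T\,(\pi_{f_T}(y)-\pi_f(y))\ge M'-C$. This exceeds $2M$ for large $M'$. The same identity and Scheffé's lemma show that the initial laws converge in total variation.

The chi-square divergence between the two laws of $(U_1,\dots,U_T)$ is $(1+1/(4T))^T-1<0.3$. Hence the two sample laws are eventually within $1/2$ in total variation. The two events on which the estimator is within $M/\sqrt T$ of the respective targets are disjoint. Their probabilities under the respective laws sum to at most $3/2$, which proves the bound. ∎

*Proof of Proposition 2.1.* After rescaling, the residuals $u_t$ are integers. Let $\mathsf e$ be the complex exponential of period one, and put $\varphi(\xi)=T^{-1}\sum_t\mathsf e(\xi u_t)$.

If $\varphi(2^{-i})=0$ for some $i\ge1$, the cyclotomic polynomial $1+x^{2^{i-1}}$ divides $\sum_tx^{u_t}$ in $\mathbb Z[x,x^{-1}]$. Setting $x=1$ would make $T$ even. Thus the absolutely convergent product $\prod_{i\ge1}\varphi(2^{-i})$ is nonzero.

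The Fourier transform of the stationary law is $\prod_{i\ge0}\varphi(2^{-i}\xi)$, which takes this same nonzero value at every $\xi=2^m$. The Riemann–Lebesgue lemma excludes a density. ∎
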